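# Exact productivity guarantees for the rule of three under noisy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rule of three of Navascués and Budroni funds each research unit in proportion to its latest output. With concave productivity functions and exact evaluations, it secures half of the optimal productivity. We ask what it secures in the long run when recorded outputs are multiplied by independent, identically distributed positive factors $\xi$ of mean one and geometric mean $\gamma>0$. If $\mathbb E[1/\xi]\le\sqrt2$, the worst case for $N$ units is exactly $\gamma/(\gamma+\gamma_{N-1})$, where $\gamma_n$ is the geometric mean of the average of $n$ such factors. For all noise with a log-concave density, the worst case over all population sizes is exactly $\gamma/(1+\gamma)$. For an arbitrary noise law, we find the exact guarantee in the limit where every unit is small, in terms of the maximum of a random walk. It follows that, for gamma-distributed noise, the formula $\gamma/(1+\gamma)$ holds if and only if the shape parameter is at least one. Finally, under arbitrary changes of the productivity functions, the factor one half survives if fixed budgets are scored by geometric rather than arithmetic averages over time.

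## I. Introduction

An agency that funds research according to past performance has to work with unreliable numbers. The same group, with the same budget, has good years and bad years, and two panels will score the same work differently. These errors persist. A group that is underrated today receives less money tomorrow, and therefore has less to show at its next evaluation.

Navascués and Budroni [1] introduced a model in which this feedback can be studied. Each research unit turns funds into science through an unknown concave function. Their simplest policy, the *rule of three*, divides the total budget $X$ in proportion to the outputs $g_i^k$ recorded in term $k$:

$$x_i^{k+1}=X\frac{g_i^k}{\sum_j g_j^k}.$$

For deterministic, sufficiently regular productivity functions, they prove that the budgets converge to a configuration yielding at least half of the optimal productivity. They also show that one half cannot be improved. Their theorem on noisy productivity concerns a different policy, which moves the budgets in small steps. For the rule of three under noise they give simulations of one population of six units, in which it performs well.

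We ask what the rule of three guarantees when the noise is as fair as possible, namely unbiased, independent, and with the same law for everybody. One might expect that such noise averages out, or that it destroys every guarantee. In fact it replaces one half by a smaller positive constant, which in many cases can be computed exactly.

Let $\gamma$ be the geometric mean of the noise factor $\xi$. When $\mathbb E[1/\xi]\le\sqrt2$, which covers all the noise levels simulated in [1], we determine the guarantee for every number of units. It is still $1/2$ for two units, and it tends to $\gamma/(1+\gamma)$ as the population grows. The value $\gamma/(1+\gamma)$ is also the exact guarantee over all population sizes for every log-concave noise law. For general laws, a second source of loss can take over: productive units may spend too long recovering from bad evaluations. We account for both losses exactly in the limit of populations of small units.

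A factor of one half is familiar from games in which the players share the value of what they produce [2], including games of scientific credit [3]. Such bounds extend to no-regret learning [4], but that extension cannot cover the noisy rule of three, which falls below one half. That geometric means decide survival under multiplicative noise is a classical idea in gambling, ecology and economics [5–8], and the example in Sect. IV uses the invasion criterion of the lottery model [7]. Linear random growth with redistribution is studied in [9, 10], and proportional updates in changing or noisy Fisher markets in [11, 12]. To our knowledge, the worst-case ratio to optimal production over concave productivity functions has not been determined for noisy proportional funding.

The plan is the following. Sect. II sets up the model. Sect. III gives a guarantee that needs no statistical assumptions. Sect. IV contains the exact constants for mild and for log-concave noise, and Sect. V treats arbitrary noise in populations of small units. Sect. VI discusses a remedy and the cases left open. The proofs are completed in the appendices.

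## II. The rule of three with noisy productivity

We normalize the total budget to $1$ and place no caps or floors on individual budgets. A *population* consists of $N\ge2$ functions $g_i:[0,\infty)\to[0,\infty)$, none identically zero, such that

- (a) $g_i(0)=0$;
- (b) $g_i$ is non-decreasing;
- (c) $g_i$ is concave.

It follows that $g_i(x)>0$ for $x>0$. As in [1], a jump at the origin is allowed. The optimal productivity is

$$g^\star=\sup\Big\{\sum_i g_i(y_i):\ y_i>0,\ \sum_iy_i=1\Big\}.$$

In term $k$, unit $i$ holds the funds $x_i^k$ and is credited with the output $\xi_i^kg_i(x_i^k)$. The factors $\xi_i^k$ are independent copies of a random variable $\xi$. Throughout the paper we assume

$$\xi>0,\qquad \mathbb E\,\xi=1,\qquad \mathbb E\log\xi>-\infty .$$

Starting from a deterministic budget $x^0$ with smallest entry $x_{\min}>0$, the rule of three reads

$$x_i^{k+1}=\frac{\xi_i^k\,g_i(x_i^k)}{P^k},\qquad P^k=\sum_j\xi_j^k\,g_j(x_j^k).\tag{1}$$

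Write $Q^k=\sum_jg_j(x_j^k)$. Whether the noise lies in the research or in its evaluation, the expected production in term $k$ is $\mathbb EP^k=\mathbb EQ^k$. The *efficiency* of the rule is

$$\liminf_{T\to\infty}\frac1{T g^\star}\sum_{k=0}^{T-1}\mathbb E\,Q^k .$$

For a fixed noise law, let $c_N$ be the infimum of the efficiency over all populations of $N$ units and all initial budgets, and let $c=\inf_Nc_N$.

We write $\Gamma(V)=\exp(\mathbb E\log V)$ for the geometric mean of a positive random variable. For independent copies $\xi_1,\xi_2,\dots$ of $\xi$, set

$$\gamma_n=\Gamma\Big(\frac{\xi_1+\dots+\xi_n}{n}\Big),\qquad \gamma=\gamma_1 .$$

By concavity of the logarithm, $\gamma\le\gamma_n\le1$, and $\gamma<1$ unless $\xi$ is constant. Moreover $\gamma_n\to1$, by Lemma 2 of Appendix A.

## III. Arbitrary fluctuations

Let us first drop all statistical assumptions. In term $k$, unit $i$ has a productivity function $g_i^k$ which already includes any noise. It need not resemble $g_i^{k-1}$, and it may be chosen by an adversary who sees the budgets.

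**Theorem 1.** *Let $g_i^k$ be any non-zero functions satisfying (a)–(c), and let $x_i^{k+1}=g_i^k(x_i^k)/P^k$ with $P^k=\sum_jg_j^k(x_j^k)$. Then, for every $T\geq1$ and every budget $y$ with positive entries summing to one,*

$$\Big(\prod_{k=0}^{T-1}P^k\Big)^{1/T}\ \ge\ \frac{x_{\min}^{1/T}}{2}\,\sum_{i=1}^N\Big(\prod_{k=0}^{T-1}g_i^k(y_i)\Big)^{1/T}.\tag{2}$$

The proof is in Appendix A. The arithmetic average of the $P^k$ is at least the left-hand side. Thus, for time-independent functions and equal initial budgets, the first $T$ terms yield on average at least $N^{-1/T}g^\star/2$. This is a finite-time form of the guarantee in [1], and it requires neither regularity nor convergence.

On the right-hand side of (2), each unit is valued at the geometric mean of its output, so that erratic units are discounted. We now show that some discount is unavoidable.

## IV. The cost of unbiased noise

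Take $N-1$ units that need almost no money and one unit that can use all of it:

$$g_j(x)=\frac1{N-1}\quad(x>0,\ j<N),\qquad g_N(x)=sx .$$

Then $g^\star=1+s$. This is the extremal population of [1], with its flat unit split into equal parts. Let $\bar\xi^k$ be the average noise factor of the flat units in term $k$. Eq. (1) gives

$$x_N^{k+1}\le x_N^k\,\frac{s\,\xi_N^k}{\bar\xi^k}.$$

If $s<\gamma_{N-1}/\gamma$, the logarithm of the last fraction has negative mean. By the law of large numbers, $x_N^k\to0$ almost surely, and the efficiency is $1/(1+s)$. Hence, for every noise law,

$$c_N\le\frac{\gamma}{\gamma+\gamma_{N-1}},\qquad c\le\frac{\gamma}{1+\gamma}.\tag{3}$$

The jumps at the origin are not essential here; see Appendix B.

All the units in this example face the same noise. However, the errors of the flat units are pooled in the denominator, whereas those of the last unit compound. The next two theorems give conditions under which nothing worse can happen.

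**Theorem 2.** *If $\mathbb E[1/\xi]\le\sqrt2$, then for every $N\ge2$,*

$$c_N=\frac{\gamma}{\gamma+\gamma_{N-1}}.$$

In particular, such noise does not change the guarantee for two units. To treat stronger noise, we use the condition

$$t\ \longmapsto\ \frac{\Pr(\xi\le t)}{t\,\Pr(\xi>t)}\quad\text{is non-decreasing on }(0,\infty),\tag{4}$$

where the value $+\infty$ is allowed.

**Theorem 3.** *Every noise law satisfies $\gamma/2\le c\le\gamma/(1+\gamma)$. If (4) holds, then*

$$c=\frac{\gamma}{1+\gamma}.$$

*Condition (4) holds whenever $\xi$ has a log-concave density, and also when $\log\xi$ is normal with variance at most $8/\pi$.*

The proofs are in Appendices B and C. They show that the lower bounds in both theorems hold for every finite horizon $T$, up to the factor $x_{\min}^{1/T}$.

### Example

Table I lists some values given by Theorem 3. Its first two rows are the low and high noise levels simulated in [1]. These also satisfy the hypothesis of Theorem 2, since $\mathbb E[1/\xi]\le\log3$ for both. At those levels, noise lowers the guarantee by at most about one percentage point. For widely dispersed scores it can halve the guarantee.

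| Law of $\xi$ | $\gamma$ | $c$ |
|---|---|---|
| uniform on $[7/8,9/8]$ | 0.997 | 0.499 |
| uniform on $[1/2,3/2]$ | 0.956 | 0.489 |
| uniform on $[0,2]$ | $2/e$ | 0.424 |
| exponential | 0.561 | 0.360 |
| log-normal, $\operatorname{Var}\log\xi=9/4$ | $e^{-9/8}$ | 0.245 |

*Table I. Worst-case efficiency of the rule of three. Decimals are rounded.*

## V. Populations of small research units

For a general noise law, the example above need not be the worst. Consider a unit with $g(x)=a\min\{1,x/y\}$, and suppose for the moment that the recorded total is a constant $P$. The fraction $\zeta^k=g(x^k)/a$ of its capacity at which the unit works obeys

$$\zeta^{k+1}=\min\{1,\ \xi^k\zeta^k/t\},\qquad t=Py/a.\tag{5}$$

Good luck at full capacity is wasted, while bad luck has to be made up later. The variable $-\log\zeta^k$ follows Lindley's recursion for the waiting time in a queue [14]. Starting from $\zeta^0=1$, the mean of $\zeta^k$ decreases to

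$$M(t)=\mathbb E\inf_{n\ge0}\frac{\xi_1\cdots\xi_n}{t^n}
=\exp\Big(-\sum_{n\ge1}\frac1n\,\mathbb E\Big(1-\frac{\xi_1\cdots\xi_n}{t^n}\Big)_{\!+}\Big).\tag{6}$$

Here the empty product is $1$. The second expression follows from Spitzer's identity [15], recalled in Appendix D.

In the real process $P^k$ is neither constant nor independent of the unit. Nevertheless, $M$ determines the guarantee when all units are small. Let $c^{(\varepsilon)}$ be the infimum of the efficiency over all initial budgets and all populations, of any size, with $g_i(1)\le\varepsilon g^\star$ for every $i$. Let $\check M$ be the largest convex function on $(0,\infty)$ lying below $M$.

**Theorem 4.** *For every noise law, the equation $\check M(\tau)=\tau$ has a unique solution $\tau>0$, and*

$$\lim_{\varepsilon\to0}c^{(\varepsilon)}=\tau .$$

*Moreover, $c\le c^{(\varepsilon)}\le\tau$ for every $\varepsilon>0$.*

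The long-time limit is taken first, so the theorem concerns finite populations observed indefinitely. Its proof is in Appendix D.

**Corollary.** *We have $\tau\le\gamma/(1+\gamma)$, with equality if and only if $M(t)\ge1-t/\gamma$ for all $t>0$. If $\xi$ is gamma distributed with mean one and shape $\kappa$, then $c=\gamma/(1+\gamma)$ if and only if $\kappa\ge1$.*

*Proof.* We have $0\le M\le1$, and $M(t)=0$ for $t>\gamma$ by the law of large numbers. By convexity and continuity, $\check M(t)-(1-t/\gamma)$ is therefore a non-positive convex function on $(0,\gamma)$. Such a function is either identically zero or strictly negative throughout. The first case occurs exactly when $M(t)\ge1-t/\gamma$ for all $t$. Since the line $1-t/\gamma$ meets the diagonal at $\gamma/(1+\gamma)$, the first claim follows.

For $\kappa\ge1$, the gamma density is log-concave and Theorem 3 applies. For $\kappa<1$, use

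$$1-M(t)\ \ge\ \mathbb E(1-\xi/t)_+\ \ge\ \tfrac12\Pr(\xi\le t/2).$$

The last quantity is of order $t^\kappa$ as $t\to0$, so it exceeds $t/\gamma$ for small $t$. Thus $c\le\tau<\gamma/(1+\gamma)$. $\square$

When nearly vanishing scores are frequent enough, the geometric mean of the noise therefore no longer determines the guarantee.

## VI. Discussion

### A. The duration of grants

Suppose that the agency keeps budgets fixed for $m$ terms and applies the rule of three to the output accumulated over that period. This is the same model, with $\xi$ replaced by the average of $m$ independent copies. By Theorem 3, the guarantee is then at least $\gamma_m/2$, which tends to $1/2$.

Averaging does not increase $\mathbb E[1/\xi]$. Under the hypothesis of Theorem 2, the exact guarantee for $N$ units is thus

$$\frac{\gamma_m}{\gamma_m+\gamma_{m(N-1)}} .$$

The cost is slower adaptation: after $T$ terms, with $T$ a multiple of $m$, the finite-horizon factor is $x_{\min}^{m/T}$.

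### B. Open cases

We have not determined $c_N$ for a given $N$ when $\mathbb E[1/\xi]>\sqrt2$. If (4) fails as well, our results give only $\gamma/2\le c\le\tau$. We do not know whether $c=\tau$ always holds, that is, whether large units can ever make the worst case worse.

The exact constants also rely on independent multiplicative noise with a common law. For correlated errors, or errors whose relative size depends on the budget, only Theorem 1 applies, and it then concerns the recorded outputs.

## VII. Conclusion

Unbiased noise does not average out under the rule of three, but the damage it causes is bounded. For mild noise we found the guarantee for each population size, and for log-concave noise the guarantee over all sizes. In both cases the worst that can happen is the slow defunding of the unit best able to use more money. For other laws, recovery from bad evaluations can matter as well, and Theorem 4 measures the combined effect in populations of small units. These guarantees depend only on the noise law and, in Theorem 2, on the number of units. An agency can evaluate them without knowing any productivity function.

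## Appendix A: The basic inequality and proof of Theorem 1

Fix a budget $y$ with positive entries summing to one, and put

$$a_i=g_i(y_i),\qquad o_i^k=g_i(x_i^k),\qquad u_i^k=\min\{1,\ x_i^k/y_i\}.$$

Properties (a)–(c) give $o_i^k\ge a_iu_i^k$. Also, $u_i^0\ge x_{\min}$ and $u_i^k\le1$. By (1),

$$a_i\frac{u_i^k}{u_i^{k+1}}
=\max\Big\{a_iu_i^k,\ \frac{a_iu_i^k\,y_iP^k}{\xi_i^ko_i^k}\Big\}
\le\max\Big\{o_i^k,\ \frac{y_iP^k}{\xi_i^k}\Big\}.\tag{A1}$$

We will multiply these inequalities over time. Telescoping products are a standard device for proportional dynamics; see, e.g., [13].

*Proof of Theorem 1.* Inequality (A1) involves a single term, so we may apply it with $g_i=g_i^k$ and $\xi_i^k=1$. Bounding the maximum by the sum and multiplying over $k$ gives

$$x_{\min}\prod_{k<T}g_i^k(y_i)\le\prod_{k<T}\big(o_i^k+y_iP^k\big).$$

Divide by $\prod_{k<T}(2P^k)$, take $T$-th roots and sum over $i$. By the inequality of arithmetic and geometric means, the right-hand side is then at most

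$$\sum_i\frac1T\sum_{k<T}\frac{o_i^k+y_iP^k}{2P^k}=1 .$$

This is (2). $\square$

For independent noise, (A1) reduces the problem to an estimate on one grant call.

**Lemma 1.** *Let $p,K>0$. Suppose that, for all $o_1,\dots,o_N>0$, all $i$ and all $y\in(0,1)$,*

$$\Gamma\big(\max\{o_i,\ yP/\xi_i\}\big)\le Ko_i+p\,yQ,\qquad\text{where } P=\sum_j\xi_jo_j,\quad Q=\sum_jo_j .\tag{A2}$$

*Then every population of $N$ units satisfies*

$$\frac1T\sum_{k<T}\mathbb EQ^k\ge\frac{x_{\min}^{1/T}\,g^\star}{p+K}.$$

*Proof.* Taking logarithms in (A1) and summing gives

$$T\log a_i+\log x_{\min}\le\sum_{k<T}\log\max\{o_i^k,\ y_iP^k/\xi_i^k\}.$$

Each summand has an integrable positive part, since $o_j^k\le g_j(1)$ and $\xi$ and $\log\xi$ are integrable. Take expectations and apply (A2) conditionally on $x^k$. Jensen's inequality, over both the noise and $k$, yields

$$x_{\min}^{1/T}a_i\le\frac1T\sum_{k<T}\mathbb E\big[Ko_i^k+p\,y_iQ^k\big].$$

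Sum over $i$ and take the supremum over $y$. $\square$

**Lemma 2.** *Let $\bar Y_n$ be the average of $n$ independent copies of a positive variable with finite mean $\mu$ and integrable logarithm. Then $\mathbb E|\log(\bar Y_n/\mu)|\to0$.*

*Proof.* The logarithm tends to zero almost surely. It lies between $\frac1n\sum_j\log(Y_j/\mu)$ and $\bar Y_n/\mu-1$, and both of these sequences are uniformly integrable. $\square$

## Appendix B: Proof of Theorem 2

By (3) and Lemma 1, it suffices to verify (A2) with $K=1$ and $p=\gamma_{N-1}/\gamma$. Note that

$$1\le p\le1/\gamma=\Gamma(1/\xi)\le\mathbb E[1/\xi]\le\sqrt2 .$$

Put

$$S=Q-o_i,\qquad V=\frac1{\xi_i}\sum_{j\ne i}\frac{o_j}{S}\,\xi_j,\qquad b=\frac{o_i}S,\qquad d=\frac{(1-y)o_i}{yS}.$$

Then $\max\{o_i,yP/\xi_i\}=yS\,(b+\max\{d,V\})$, and (A2) becomes

$$\Gamma\big(b+\max\{d,V\}\big)\le p+d+(1+p)b.\tag{B1}$$

On probability vectors $w$ with $N-1$ entries, the function $\mathbb E\log\sum_jw_j\xi_j$ is concave and symmetric. It is therefore largest at the uniform vector. Together with independence and the convexity of $t\mapsto1/t$, this gives

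$$\Gamma(V)\le p,\qquad \mathbb EV\le\sqrt2,\qquad\mathbb E[1/V]\le\sqrt2 .$$

*Case $d\ge1/\sqrt2$.* Since $V+1/(8V)\ge1/\sqrt2$, we have $\min\{d,V\}\ge1/\sqrt2-1/(8V)$. Hence

$$\mathbb E\max\{d,V\}=d+\mathbb EV-\mathbb E\min\{d,V\}\le d+\frac{5\sqrt2}8<d+1 .$$

The geometric mean is at most the expectation, so (B1) follows.

*Case $d<1/\sqrt2$.* Both $1/V$ and $1/d$ are at least $\sqrt2-V/2$. Hence

$$\mathbb E\max\{d/V,1\}=1+d\,\mathbb E\Big[\frac1V-\min\Big\{\frac1V,\frac1d\Big\}\Big]\le1+\frac d{\sqrt2}.$$

The geometric mean is multiplicative, so

$$\Gamma\big(b+\max\{d,V\}\big)=\Gamma(V)\,\Gamma\Big(\frac bV+\max\Big\{\frac dV,1\Big\}\Big)\le p\Big(1+\sqrt2\,b+\frac d{\sqrt2}\Big).$$

Since $p\le\sqrt2$, we have $p/\sqrt2\le1$ and $\sqrt2\,p\le1+p$. This proves (B1). $\square$

**Continuous examples.** The bounds (3) can also be obtained without jumps. Keep $g_N(x)=sx$ with $s<\gamma_{N-1}/\gamma$, and take $g_j(x)=x^\alpha/(N-1)$ for $j<N$, where $0<\alpha<1$. Then

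$$\log\frac1{x_j^{k+1}}\le\alpha\log\frac1{x_j^k}+\log\frac{(N-1)(\bar\xi^k+s\xi_N^k)}{\xi_j^k}.$$

The last term has a finite mean $C$ that does not depend on $\alpha$. The upper limit of the time average of $\log(1/x_j^k)$ is thus almost surely at most $C/(1-\alpha)$. Since $P^k\ge\bar\xi^k\prod_{j<N}(x_j^k)^\alpha$,

$$\limsup_k\frac1k\log x_N^k\le\log\frac{s\gamma}{\gamma_{N-1}}+\frac{\alpha(N-1)C}{1-\alpha}.$$

For small $\alpha$ this is negative, so $\limsup_k\mathbb EQ^k\le1$. On the other hand, $g^\star\to1+s$ as $\alpha\to0$.

## Appendix C: Proof of Theorem 3

The upper bound is (3). For the lower bounds, define

$$\Phi(r)=\Gamma\big(\max\{r,1/\xi\}\big),\qquad r\ge0 .$$

### 1. Separating a unit from the total

We claim that (A2) holds for every $N$ as soon as $\Phi(r)\le p+Kr$ for all $r$.

Let $B=\sum_{j\ne i}\xi_jo_j$, let $\xi_i'$ be a fresh copy of $\xi_i$, and write $P=B+o_i\xi_i$ and $P'=B+o_i\xi_i'$. The pairs $(P,P')$ and $(\xi_i,\xi_i')$ are ordered in the same way. Therefore $\log(P/\xi_i)$ and $\log(P'/\xi_i')$ lie between $\log(P'/\xi_i)$ and $\log(P/\xi_i')$. These two pairs of logarithms also have the same sum.

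The function $\psi(t)=\log\max\{o_i,ye^t\}$ is convex, so

$$\psi\Big(\log\frac P{\xi_i}\Big)+\psi\Big(\log\frac{P'}{\xi'_i}\Big)\le\psi\Big(\log\frac{P'}{\xi_i}\Big)+\psi\Big(\log\frac P{\xi'_i}\Big).$$

Take expectations and use the symmetry between $\xi_i$ and $\xi_i'$. Since $P'$ is independent of $\xi_i$ and has mean $Q$,

$$\mathbb E\log\max\Big\{o_i,\frac{yP}{\xi_i}\Big\}\le\mathbb E\log\Big[yP'\,\Phi\Big(\frac{o_i}{yP'}\Big)\Big]\le\mathbb E\log(p\,yP'+Ko_i)\le\log(p\,yQ+Ko_i).$$

This proves the claim.

### 2. Bounds on $\Phi$

For every noise law,

$$\Phi(r)=\gamma^{-1}\,\Gamma(\max\{r\xi,1\})\le(1+r)/\gamma .$$

Lemma 1 then gives $c\ge\gamma/2$.

Now assume (4), and put $H(t)=\Pr(\xi\le1/t)$. For $r>0$,

$$\log\Phi(r)=\log r+\int_r^\infty H(t)\,\frac{dt}t .$$

Thus $\Phi$ is locally absolutely continuous, and $\Phi'(r)=(1-H(r))\,\Phi(r)/r$ almost everywhere. This expression vanishes if $H(r)=1$.

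If $H(r)<1$, let $\omega=H(r)/(1-H(r))$. For $t\ge r$, condition (4) gives $tH(t)/(1-H(t))\le r\omega$, that is, $H(t)\le r\omega/(t+r\omega)$. Consequently,

$$\log\frac{\Phi(r)}r\le\int_r^\infty\frac{r\omega\,dt}{t(t+r\omega)}=\log(1+\omega)=\log\frac1{1-H(r)} .$$

Hence $\Phi'\le1$ almost everywhere. As $\Phi(0^+)=1/\gamma$, we obtain $\Phi(r)\le1/\gamma+r$. Lemma 1 gives $c\ge\gamma/(1+\gamma)$.

### 3. Laws satisfying (4)

A log-concave density has a log-concave survival function [16]. The function $1/\Pr(\xi>t)-1$ is then convex and vanishes at $t=0$. Its ratio to $t$ is therefore non-decreasing, which is (4).

Let $F$ and $\varphi$ be the standard normal distribution function and density. If $\log\xi$ is normal with variance $\sigma^2$, logarithmic differentiation shows that (4) amounts to $\varphi\ge\sigma F(1-F)$. Comparing the planar Gaussian measure of a centred square with that of its inscribed disc gives $(2F(z)-1)^2\ge1-e^{-z^2/2}$. Equivalently, $\varphi\ge\sqrt{8/\pi}\,F(1-F)$. $\square$

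## Appendix D: Proof of Theorem 4

### 1. The function $M$

Spitzer's identity [15] states that a random walk $S_n$ with independent, identically distributed steps and $S_0=0$ satisfies, for $0<z<1$,

$$\sum_{n\ge0}z^n\,\mathbb E\,e^{-\max_{0\le j\le n}S_j}=\exp\Big(\sum_{n\ge1}\frac{z^n}n\,\mathbb E\,e^{-(S_n)_+}\Big).$$

Take steps $\log(t/\xi_j)$, multiply by $1-z$ and let $z\uparrow1$. This gives the equality in (6). Only the first expression in (6) is used below.

The function $M$ is non-increasing. It tends to $1$ as $t\to0$, because $\inf_{n\ge1}(\xi_1\cdots\xi_n)^{1/n}>0$ almost surely. Its convex envelope is

$$\check M(t)=\inf\Big\{\sum_jw_jM(t_j):\ w_j,t_j>0,\ \sum_jw_j=1,\ \sum_jw_jt_j=t\Big\},\tag{D1}$$

where the sums are finite. Being convex and bounded on $(0,\infty)$, the function $\check M$ is continuous and non-increasing. It lies above each line $M(t_0)(1-t/t_0)$, so $\check M(0^+)>0$. Hence $\check M(\tau)=\tau$ has exactly one solution.

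### 2. Lower bound

Consider a population with $g_i(1)\le\varepsilon g^\star$ for all $i$. In the notation of Appendix A, choose $y$ with $\sum_ia_i\ge g^\star/2$. Multiplying all the $g_i$ by a common constant does not affect (1). We may therefore assume that $\sum_ia_i=1$, and then $a_i\le2\varepsilon$.

Put $t_i=\tau y_i/a_i$, and run (5) with the actual noise of each unit:

$$\zeta_i^0=1,\qquad\zeta_i^{k+1}=\min\{1,\ \xi_i^k\zeta_i^k/t_i\},\qquad R^k=\sum_ia_i\xi_i^k\zeta_i^k .$$

These processes are independent across units. Unrolling the recursion gives $\mathbb E\zeta_i^k\ge M(t_i)$. Since $\sum_ia_it_i=\tau$, eq. (D1) implies

$$\sum_ia_i\,\mathbb E\zeta_i^k\ge\check M(\tau)=\tau .\tag{D2}$$

We compare them with the real process through

$$\rho_k=\min\Big\{1,\ \min_i\frac{u_i^k}{\zeta_i^k}\Big\}.$$

As $o_i^k\ge a_iu_i^k\ge\rho_ka_i\zeta_i^k$, we have

$$P^k\ge\rho_kR^k,\qquad\frac{x_i^{k+1}}{y_i}\ge\frac{\rho_k\tau}{P^k}\cdot\frac{\xi_i^k\zeta_i^k}{t_i}.$$

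The second inequality gives $\rho_{k+1}\ge\min\{1,\rho_k\tau/P^k\}$, and so

$$\log\frac{\rho_k}{\rho_{k+1}}\le\max\{\rho_k,\ P^k/\tau\}-1 .$$

Let $L=\min\{R^k/\tau,1\}$. Then $P^k/\tau-1\le P^k/\tau-L$, and also $\rho_k-1\le(\rho_k-1)L\le P^k/\tau-L$. Therefore

$$\tau\log\frac{\rho_k}{\rho_{k+1}}\le P^k-\min\{R^k,\tau\}.$$

Summing over $k$ and using $\rho_0\ge x_{\min}$ and $\rho_T\le1$, we find that, for every realization of the noise,

$$\sum_{k<T}P^k\ \ge\ \sum_{k<T}\min\{R^k,\tau\}+\tau\log x_{\min}.\tag{D3}$$

It remains to estimate $R^k$. For $\Lambda>0$, it is at least $\sum_ia_i\min\{\xi_i^k,\Lambda\}\,\zeta_i^k$. By (D2), this sum has mean at least $\tau\,\mathbb E\min\{\xi,\Lambda\}$. Its terms are independent, so its variance is at most $\Lambda^2\sum_ia_i^2\le2\varepsilon\Lambda^2$. Hence

$$\mathbb E\min\{R^k,\tau\}\ge\tau\,\mathbb E\min\{\xi,\Lambda\}-\Lambda\sqrt{2\varepsilon}.$$

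Take $\Lambda=\varepsilon^{-1/4}$, insert this bound in (D3), and let $y$ approach optimality. We obtain

$$c^{(\varepsilon)}\ge\tau\,\mathbb E\min\{\xi,\varepsilon^{-1/4}\}-\sqrt2\,\varepsilon^{1/4},$$

and the right-hand side tends to $\tau$ as $\varepsilon\to0$.

### 3. Upper bound

Fix $\theta>\tau$. We construct populations of arbitrarily small units with efficiency below $\theta$. Since $\check M(\theta)<\theta$, eq. (D1) provides finitely many $w_j,t_j>0$ with

$$\sum_jw_j=1,\qquad\sum_jw_jt_j=\theta,\qquad\sum_jw_jM(t_j)<\theta .$$

*A contracting version of (5).* For $0<\beta<1$, consider

$$v^{k+1}=\min\{1,\ \xi^kv^k/t\}^\beta .$$

In the variable $\log v$, each step is a contraction with constant $\beta$, and $\log\xi$ is integrable. Extend the noise to negative times and start from $v=1$ at time $-m$. As $m\to\infty$, the logarithms converge geometrically in $L^1$; this is the usual backward iteration [17]. The limit is a stationary solution in which $v^k$ depends only on the noise before time $k$, and $\mathbb E|\log v^k|<\infty$.

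As a function of $\log t$, the variable $\log v^k$ is non-increasing and Lipschitz with constant $\beta/(1-\beta)$. So $M_\beta(t)=\mathbb Ev^k$ is positive, continuous and non-increasing.

The stationary solution lies below the solution started from $1$ a fixed number $m$ of steps earlier. As $\beta\uparrow1$, the latter converges to the corresponding solution of (5). Letting $m\to\infty$ afterwards gives $\limsup_{\beta\uparrow1}M_\beta(t)\le M(t)$.

We can thus fix $\beta<1$ with $\sum_jw_jM_\beta(t_j)<\theta$. By the intermediate value theorem, there is $q\in(0,\theta)$ such that

$$\sum_jw_jM_\beta(qt_j/\theta)=q .\tag{D4}$$

*The population.* Take $n\geq2$ units of each type $j$, with productivity function

$$g(x)=\frac{w_j}n\min\{1,\ x/y_j\}^\beta,\qquad y_j=\frac{w_jt_j}{n\theta}.$$

Since $\sum_jny_j=1$, we have $g^\star=1$, and no unit can produce more than $1/n$.

For a unit $i$ of type $j$, let $v_i^k$ be the stationary solution with $t=qt_j/\theta$, driven by the noise of that unit. Define $z_i^{k+1}=w_j\xi_i^kv_i^k/(nq)$ for all integers $k$. Then

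$$g_i(z_i^k)=\frac{w_j}nv_i^k,\qquad z_i^{k+1}=\frac{\xi_i^k\,g_i(z_i^k)}q .$$

In other words, $z$ follows (1) with the denominator frozen at $q$. By (D4), $\mathbb E\sum_ig_i(z_i^k)=q$.

The variable $W^k=\sum_i\xi_i^kg_i(z_i^k)$ is an average of $n$ independent copies of a positive variable with mean $q$ and integrable logarithm. By stationarity and Lemma 2, the number $\delta_n=\mathbb E|\log(W^k/q)|$ does not depend on $k$ and tends to zero as $n\to\infty$.

*The real budgets stay close to $z$.* We use a contraction argument in the style of Hilbert's projective metric [18] and of the nested intervals in [1]. Let $I_k$ be the smallest interval containing $0$ and all the numbers $\log(x_i^k/z_i^k)$. Let $D_k$ be its length, so that $\mathbb ED_0<\infty$.

As a function of $\log x$, each $\log g_i(x)$ is non-decreasing and $\beta$-Lipschitz. Hence $\beta I_k$ contains all the numbers $\log\big(g_i(x_i^k)/g_i(z_i^k)\big)$. It also contains $\log(P^k/W^k)$, because $P^k/W^k$ is a weighted average of the ratios $g_i(x_i^k)/g_i(z_i^k)$.

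The translate $\beta I_k-\log(P^k/q)$ therefore contains all the numbers $\log(x_i^{k+1}/z_i^{k+1})$, as well as $\log(q/W^k)$. It follows that

$$D_{k+1}\le\beta D_k+|\log(W^k/q)|,\qquad\text{so}\qquad\limsup_k\mathbb ED_k\le\frac{\delta_n}{1-\beta}.$$

Finally, $g_i(z_i^k)\ge e^{-D_k}g_i(x_i^k)\ge(1-D_k)\,g_i(x_i^k)$ and $Q^k\le1$. Thus $Q^k\le\sum_ig_i(z_i^k)+D_k$, and

$$\limsup_k\mathbb EQ^k\le q+\frac{\delta_n}{1-\beta}<\theta$$

for all large $n$. As $\theta>\tau$ was arbitrary, $c^{(\varepsilon)}\le\tau$ for every $\varepsilon>0$. The inequality $c\le c^{(\varepsilon)}$ holds by definition. $\square$
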